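\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{On the smoothness of the rescaled gamma quantiles at the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $m_p(x)$ be the $p$-quantile in the gamma distribution of shape $x$, where $p\in(0,1)$ is fixed. Pedersen proved that every derivative of $p^{-1/x}m_p(x)$ has a finite limit as $x\to0^+$, and that the limit is independent of $p$. A short proof is given: by one application of the implicit function theorem, $\Gamma(1+x)^{1/x}$ continues this function smoothly to $-1<x\leq 0$. The known expansion of $m_p$ at infinity is obtained in the same way.
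\end{abstract}

\section{Introduction}
Fix $p\in(0,1)$. For $x>0$, let $m_p(x)$ be the unique positive number satisfying
\begin{equation}
\label{eq:m}
\int_0^{m_p(x)}e^{-t}t^{x-1}\,dt=p\,\Gamma(x),
\end{equation}
that is, the $p$-quantile of the gamma distribution with shape $x$ and unit scale. It is exponentially small for small $x$, and one therefore studies the rescaled quantile
$$
u_p(x)=p^{-1/x}m_p(x),\quad x>0.
$$

Berg and Pedersen \cite{BP} found that $u_{1/2}(x)\to e^{-\gamma}$ as $x\to0^+$, where $\gamma=-\Gamma'(1)$ is Euler's constant. The main result of Pedersen's paper \cite[Proposition 2.4]{P} is that $\lim_{x\to0^+}u_p^{(n)}(x)$ exists in $\mathbb R$ for each $n\geq0$ and is the same for all $p$. (Our references to \cite{P} are to the arXiv version.) His proof, the only one known to us, treats $n=0$ and $n=1$ separately, splits the differentiated equation into four integrals, and proceeds by an induction resting on six lemmas. Askitis \cite{A} had earlier treated the beta distribution, also by repeated differentiation and induction, and had identified the resulting series in terms of a quotient of gamma functions.

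For the gamma distribution the corresponding function is
$$
G(x)=\Gamma(1+x)^{1/x},\quad x>-1,
$$
with $G(0)=e^{-\gamma}$. It is real analytic because $\log\Gamma(1+x)$ vanishes at $0$. That $G$ approximates $u_p$ is well known. Gil, Segura and Temme \cite[Section 3.1]{GST} integrate the exponential series in \eqref{eq:m} term by term and expand $m_p(x)$ in powers of $p^{1/x}G(x)$. Lyon \cite[Section 2]{L} deduces from the same series that $u_{1/2}(x)=G(x)\bigl(1+O(2^{-1/x})\bigr)$, which gives the expansion of the median to all orders. An estimate of this kind does not control derivatives, as the function $2^{-1/x}\sin(2^{1/x})$ shows, and the derivatives are the point of Pedersen's result.

We start from the same series, but we let $x$ pass through the origin. When $p^{1/x}$ is continued by zero to $x\leq0$, the equation for $u_p$ becomes a smooth and non-degenerate equation on all of $(-1,\infty)$. For $x\leq0$ it no longer contains $p$, and its solution is exactly $G$. The derivatives at the origin can thus be read off from the left. This is Theorem \ref{thm:main}. Its proof requires no preliminary information about $m_p$, not even that $m_p(x)\to0$, and no derivative of $u_p$ is ever computed or estimated.

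The limits are evaluated in Corollary \ref{cor:values}, and the expansions of $m_p$ and its derivatives at zero are deduced in Proposition \ref{prop:m}. In Appendix \ref{sec:infinity} the method is applied to the expansion at infinity in \cite[Theorem A.6]{P}, which is due to Nemes and Olde Daalhuis \cite[Theorem 1.3]{NO}; see also Temme \cite{T}.

We shall use the implicit function theorem in the following form. Notice that $f$ is not assumed to be continuous.
\begin{lemma}
\label{lemma:ift}
Let $I$ and $J$ be open intervals, and let $F=F(x,u)$ be a real $C^\infty$-function on $I\times J$ with $\partial_uF>0$. If $f\colon I\to J$ satisfies $F(x,f(x))=0$ for all $x\in I$, then $f\in C^\infty(I)$.
\end{lemma}
\begin{proof}
Given $x_0\in I$, the implicit function theorem at $(x_0,f(x_0))$ provides a $C^\infty$-function $g$ with $F(x,g(x))=0$ near $x_0$. Since $F(x,\cdot)$ is strictly increasing, $f=g$ near $x_0$.
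\end{proof}

\section{The continuation of $u_p$ through the origin}
\begin{thm}
\label{thm:main}
For every $p\in(0,1)$ the function
$$
U_p(x)=\begin{cases}u_p(x),&x>0,\\ G(x),&-1<x\leq0,\end{cases}
$$
belongs to $C^\infty((-1,\infty))$. In particular, for every $n\geq0$,
$$
\lim_{x\to0^+}u_p^{(n)}(x)=G^{(n)}(0),
$$
which is independent of $p$.
\end{thm}
\begin{proof}
Put $\alpha(x)=p^{1/x}$ for $x>0$ and $\alpha(x)=0$ for $x\leq0$. This is the standard flat function in $C^\infty(\mathbb R)$: for $x>0$ each derivative is $p^{1/x}$ times a polynomial in $1/x$, and so tends to $0$ as $x\to0^+$. For $x>-1$ and $u>0$ define
\begin{equation}
\label{eq:F}
F(x,u)=\frac{u^x-\Gamma(1+x)}{x}+u^x\sum_{k=1}^\infty\frac{(-\alpha(x)u)^k}{k!\,(x+k)},
\end{equation}
where the first term is read as $\log u+\gamma$ when $x=0$. That term equals
$$
\int_0^1\bigl(u^{rx}\log u-\Gamma'(1+rx)\bigr)\,dr
$$
and is therefore $C^\infty$. The second term is $C^\infty$ because the series $\sum_{k\geq1}z^k/(k!\,(x+k))$ converges locally uniformly, and hence is holomorphic, for $\operatorname{Re}x>-1$ and $z\in\mathbb C$.

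For $x>0$, termwise integration and the relation $\alpha(x)^x=p$ give
$$
F(x,u)=\int_0^ue^{-\alpha(x)s}s^{x-1}\,ds-\Gamma(x)
=\frac1p\int_0^{\alpha(x)u}e^{-t}t^{x-1}\,dt-\Gamma(x),
$$
so $F(x,u_p(x))=0$ by \eqref{eq:m}. For $x\leq0$ only the first term of \eqref{eq:F} is present, so $F(x,G(x))=0$. In both cases
$$
\partial_uF(x,u)=e^{-\alpha(x)u}u^{x-1}>0.
$$
By Lemma \ref{lemma:ift}, $U_p$ is $C^\infty$. Hence $u_p^{(n)}(x)\to U_p^{(n)}(0)$ as $x\to0^+$, and computing $U_p^{(n)}(0)$ from the left we get $G^{(n)}(0)$.
\end{proof}

From now on $u_p$ is regarded as a function in $C^\infty([0,\infty))$. Its derivatives at $0$ can be expressed by means of the Riemann zeta function.
\begin{cor}
\label{cor:values}
For $p\in(0,1)$ and $n\geq0$ we have $u_p^{(n)}(0)=e^{-\gamma}\,n!\,b_n$, where $b_0=1$ and
$$
b_n=\frac1n\sum_{k=1}^n(-1)^{k+1}\frac{k\,\zeta(k+1)}{k+1}\,b_{n-k},\quad n\geq1.
$$
In particular $b_1=\pi^2/12$ and $b_2=\pi^4/288-\zeta(3)/3$.
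\end{cor}
\begin{proof}
The classical Taylor series of $\log\Gamma(1+x)$ (see \cite[Section 5.7]{dlmf}) gives
\begin{equation}
\label{eq:logG}
\log G(x)=-\gamma+\sum_{k=1}^\infty(-1)^{k+1}\frac{\zeta(k+1)}{k+1}\,x^k,\quad |x|<1.
\end{equation}
Write $G(x)=e^{-\gamma}\sum_{n\geq0}b_nx^n$ and compare the coefficients of $x^{n-1}$ in $G'=(\log G)'\,G$.
\end{proof}

\begin{rem}
The integral formula for $u_p'(0)$ in \cite[Proposition 2.3]{P} also follows. With $c=e^{-\gamma}$ we have, as $x\to0^+$,
$$
\int_0^c(e^{-s}-1)s^{x-1}\,ds+\int_c^\infty e^{-s}s^{x-1}\,ds=\frac{\Gamma(1+x)-c^x}{x}=\frac{\pi^2}{12}\,x+O(x^2),
$$
by \eqref{eq:logG}. The left-hand side is analytic for $x>-1$, and differentiating it at $x=0$ we obtain
$$
\int_0^c\frac{e^{-s}-1}{s}\log s\,ds+\int_c^\infty\frac{e^{-s}}{s}\log s\,ds=\frac{\pi^2}{12}=e^{\gamma}u_p'(0).
$$
\end{rem}

\section{Expansions of the quantiles and their derivatives at zero}
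Since $u_p$ is smooth up to the origin, the expansion of $m_p$ may be differentiated any number of times.
\begin{prop}
\label{prop:m}
Fix $p\in(0,1)$ and integers $n,N\geq0$, and put $\lambda=-\log p$. As $x\to0^+$,
$$
m_p^{(n)}(x)=\frac{e^{-\gamma}p^{1/x}}{x^{2n}}\left(\sum_{k=0}^Nc_{n,k}\,x^k+O\left(x^{N+1}\right)\right),
$$
where $c_{0,k}=b_k$ and, with the convention $c_{n,-1}=0$,
\begin{equation}
\label{eq:c}
c_{n+1,k}=\lambda c_{n,k}+(k-1-2n)\,c_{n,k-1}.
\end{equation}
\end{prop}
\begin{proof}
Write $m_p^{(n)}(x)=x^{-2n}e^{-\lambda/x}v_n(x)$. Then $v_0=u_p$, and differentiation gives
$$
v_{n+1}(x)=(\lambda-2nx)\,v_n(x)+x^2v_n'(x).
$$
By Theorem \ref{thm:main}, every $v_n$ thus belongs to $C^\infty([0,\infty))$. If $e^{-\gamma}c_{n,k}$ denotes its $k$th Taylor coefficient at $0$, the last identity becomes \eqref{eq:c}, and the assertion is Taylor's formula for $v_n$.
\end{proof}

\begin{cor}
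\label{cor:m}
For $p\in(0,1)$ and $n\geq0$ the first coefficients are
\begin{align*}
c_{n,0}&=\lambda^n,\\
c_{n,1}&=b_1\lambda^n-n(n-1)\lambda^{n-1},\\
c_{n,2}&=b_2\lambda^n-n(n-2)\,b_1\lambda^{n-1}+\tfrac12n(n-1)^2(n-2)\lambda^{n-2}.
\end{align*}
In particular, $m_p^{(n)}(x)\sim e^{-\gamma}(-\log p)^n\,x^{-2n}p^{1/x}$ as $x\to0^+$.
\end{cor}
\begin{proof}
The three expressions reduce to $b_0,b_1,b_2$ for $n=0$ and satisfy \eqref{eq:c}.
\end{proof}

\begin{rem}
The case $n=0$ of Proposition \ref{prop:m} is \cite[Proposition 3.1]{P}. The case $N=2n$ is the expansion in \cite[Corollary 3.3]{P}, whose coefficients are $z_{2n-k,n}=e^{-\gamma}c_{n,k}$. The multiple of $b_1$ in $c_{n,2}$ differs from the one printed in \cite[Remark 3.4]{P}. For $n=1$ our value $c_{1,2}=\lambda b_2+b_1$ can be seen directly from $p^{-1/x}m_p'(x)=\lambda u_p(x)/x^2+u_p'(x)$.
\end{rem}

\appendix

\section{The expansion at infinity}
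\label{sec:infinity}
Here the variable which is allowed to pass through the origin is $y=x^{-1/2}$. The substitution below, and the use of dominated convergence, come from \cite[Appendix A]{P}, which builds on \cite{BP}. Lemma \ref{lemma:ift} replaces the inductive construction of the expansion given there.

\begin{thm}
Fix $p\in(0,1)$ and let $L_p$ be the $(1-p)$-quantile of the standard normal distribution. There are real numbers $\tau_n$, depending on $p$, such that for every $N\geq0$,
$$
m_p(x)=\sum_{n=-2}^N\frac{\tau_n}{x^{n/2}}+O\left(x^{-(N+1)/2}\right)\quad\text{as }x\to\infty.
$$
The first of them are $\tau_{-2}=1$, $\tau_{-1}=-L_p$, $\tau_0=(L_p^2-1)/3$ and $\tau_1=L_p(7-L_p^2)/36$.
\end{thm}
\begin{proof}
For $|y|<1$ and $s\in\mathbb R$ let
$$
f(y,s)=s^2\int_0^1(1-r)e^{rys}\,dr,
$$
which equals $(e^{ys}-1-ys)/y^2$ for $y\neq0$ and $s^2/2$ for $y=0$. Differentiating under the integral sign, and using $e^{rys}\geq e^{-r|s|}$, we see that
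$$
|\partial_y^jf|\leq|s|^jf\quad\text{and}\quad f\geq e^{-|s|}-1+|s|\geq|s|-1.
$$
For $n\geq1$, $\partial_y^ne^{-f}$ is $e^{-f}$ times a linear combination of products $\partial_y^{j_1}f\cdots\partial_y^{j_l}f$ with all $j_i\geq1$ and $j_1+\dots+j_l=n$. For each $n\geq0$ there are therefore constants $C_n$ and $C_n'$ such that
\begin{equation}
\label{eq:dom}
|\partial_y^ne^{-f}|\leq C_n|s|^n(1+f)^ne^{-f}\leq C_n'|s|^ne^{-|s|/2}.
\end{equation}
By dominated convergence, the function
$$
H(y,v)=\int_{-\infty}^ve^{-f(y,s)}\,ds-p\int_{-\infty}^\infty e^{-f(y,s)}\,ds
$$
is $C^\infty$ on $(-1,1)\times\mathbb R$. We have $\partial_vH>0$, and $H(y,\cdot)$ changes sign. Hence it has a unique zero $w(y)$, and $w\in C^\infty((-1,1))$ by Lemma \ref{lemma:ift}.

Let $x>1$ and $y=x^{-1/2}$. The substitution $t=xe^{ys}$ turns $e^{-t}t^{x-1}\,dt$ into $yx^xe^{-x}e^{-f(y,s)}\,ds$, so \eqref{eq:m} says that
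\begin{equation}
\label{eq:mw}
m_p(x)=y^{-2}e^{yw(y)}.
\end{equation}
The expansion is now Taylor's formula for $e^{yw(y)}$ at $y=0$.

It remains to find the first coefficients, which is the usual Cornish--Fisher computation. We have
$$
e^{-f(y,s)}=e^{-s^2/2}\left(1-\frac{s^3}{6}\,y+\frac{s^6-3s^4}{72}\,y^2+\cdots\right).
$$
Integrating, and bounding the Taylor remainder by \eqref{eq:dom}, we get
$$
H(y,v)=\left(1+\frac{y^2}{12}\right)H(0,v)+e^{-v^2/2}\left(\frac{v^2+2}{6}\,y-\frac{v^5+2v^3+6v}{72}\,y^2\right)+O(|y|^3)
$$
uniformly in $v$. The function $H(0,v)$ has derivative $e^{-v^2/2}$ and vanishes at $z=-L_p$. Thus $w(y)=z+w_1y+w_2y^2+O(|y|^3)$, and the coefficients of $y$ and $y^2$ in $H(y,w(y))=0$ give
$$
w_1=-\frac{z^2+2}{6},\qquad
w_2=\frac{zw_1^2}{2}+\frac{z^3w_1}{6}+\frac{z^5+2z^3+6z}{72}=\frac{z^3+5z}{36}.
$$
From \eqref{eq:mw} we finally obtain $\tau_{-2}=1$, $\tau_{-1}=z$,
$$
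\tau_0=w_1+\frac{z^2}{2}=\frac{z^2-1}{3}\quad\text{and}\quad
\tau_1=w_2+zw_1+\frac{z^3}{6}=\frac{z^3-7z}{36},
$$
which are the stated values.
\end{proof}

\begin{thebibliography}{9}

\bibitem{A}
D.~Askitis, Asymptotic expansions of the inverse of the Beta distribution, arXiv:1611.03573.

\bibitem{BP}
C.~Berg and H.L.~Pedersen, The Chen--Rubin conjecture in a continuous setting, Methods Appl. Anal., {\bf 13} (2006), 63--88.

\bibitem{GST}
A.~Gil, J.~Segura and N.M.~Temme, Efficient and accurate algorithms for the computation and inversion of the incomplete gamma function ratios, SIAM J. Sci. Comput., {\bf 34} (2012), A2965--A2981; arXiv:1306.1754.

\bibitem{L}
R.F.~Lyon, Analytic and optimized approximations to the median of the gamma distribution, arXiv:2611.14429.

\bibitem{NO}
G.~Nemes and A.B.~Olde Daalhuis, Asymptotic expansions for the incomplete gamma function in the transition regions, Math. Comp., {\bf 88} (2019), 1805--1827.

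\bibitem{dlmf}
NIST Digital Library of Mathematical Functions, dlmf.nist.gov.

\bibitem{P}
H.L.~Pedersen, On the asymptotic behavior of the quantiles in the gamma distribution, Exp. Math., {\bf 35} (2026), 64--78; arXiv:2309.07234.

\bibitem{T}
N.M.~Temme, Asymptotic inversion of incomplete gamma functions, Math. Comp., {\bf 58} (1992), 755--764.

\end{thebibliography}

\end{document}
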